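# Block-sparse compressed sensing at the oracle rate when a small random part of the support is known

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of signals with $K$ non-zero blocks of length $d$, out of $m$ blocks, when $s$ of the $K$ positions are known. For every matrix and every $0\le p\le 1$, mixed $\ell_2/\ell_p$ minimisation needs $(2K-s)d$ measurements to recover all such signals, provided $m\ge 2K-s$. We show that when the known positions form a uniformly random subset of the support, a small fraction of the support is worth almost as much as all of it. Suppose that $\min(K,d)\ge(2K/s)^{C(\varepsilon)}\ln(em/K)$. With high probability, a Gaussian matrix with $(1+\varepsilon)Kd$ rows then allows one polynomial-time decoder to recover every signal, each with high probability over the known subset and the decoder's coins. Recovery is exact without noise and stable otherwise. The signal and the noise may depend on the matrix, but not on the draw of the subset. The leading constant is optimal, since $Kd$ measurements are needed even when the whole support is known. The other constants are large.

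## 1 Introduction

Let $x\in\mathbb R^{md}$ consist of blocks $x[1],\dots,x[m]\in\mathbb R^d$, and suppose that the blocks outside a set $S$ of size $K$ vanish or are small. We observe $y=\Phi x+e$, where $\Phi$ has $M$ rows and $e$ is noise. An oracle that knows $S$ needs $Kd$ measurements. The question is how close an efficient decoder can come to this number when one matrix has to serve all signals.

The standard decoder is the convex program

$$\min_v\ \|v\|_{2,1}:=\sum_i\|v[i]\|_2\quad\text{s.t.}\quad \Phi v=y. \tag{1}$$

For Gaussian matrices it recovers all block $K$-sparse signals from $O(Kd+K\ln(em/K))$ measurements [2]. For long blocks, the sharper analyses in [3, 4] lead to about $4K(1-K/m)d$ measurements. If a single signal is fixed independently of $\Phi$, message passing approaches $Kd$ as the blocks grow [5]. Without side information this cannot hold for all signals, because uniqueness alone requires $2Kd$ measurements when $2K\le m$.

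A common form of side information is a known set $T\subset S$ of size $s$. Convex methods that use it are analysed in [6–9]. He, Wang, Wang and Xu [1] combine it with block structure and a non-convex penalty. In the noiseless case their program is the case $w=0$ of

$$\min_v\ w\sum_{i\in T}\|v[i]\|_2^p+\sum_{i\notin T}\|v[i]\|_2^p\quad\text{s.t.}\quad\Phi v=y. \tag{2}$$

They show that $C_1(p)K'd+pC_2(p)K'\ln(m/K')$ Gaussian measurements suffice, where $K'=K+a(K-s)$ and $a>1$. In all these results the relative gain from $T$ disappears as $s/K\to0$. For (2) this is unavoidable. Section 4 shows that below $(2K-s)d$ measurements there is a signal on which (2) fails for every choice of $T$.

In this paper we show that a typical known set is worth much more. Fix any $\varepsilon>0$ and any ratio $s/K>0$, and let $K$ and $d$ exceed a sufficiently large multiple of $\ln(em/K)$. Then

$$M\ge(1+\varepsilon)Kd \tag{3}$$

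Gaussian measurements suffice to recover every signal in polynomial time, for all but an exponentially small fraction of the sets $T\subset S$. When $K$ is proportional to $m$, a constant block length is enough. For small $s/K$ and $K/m$, (3) is about a quarter of the bound for (1), and about half of what even a global solution of (2) requires. To our knowledge, no efficient decoder was previously known to recover all signals from fewer than $(2K-s)d$ Gaussian measurements.

The decoder imitates gradient descent on the unknown set $S$ by taking greatly magnified steps on random parts of $T$. Its iterates are dominated by sampling noise. Within a long block, however, the noise vectors of two independent runs are nearly orthogonal. The blockwise inner product of the two final gradients therefore cancels the noise, and what remains identifies the blocks of $S$.

Several ideas come from earlier work. That a little side information can select one of several consistent messages is familiar from list decoding [10]. Estimating a gradient from a sample of the solution goes back to Arora, Karger and Karpinski [11]. It is used in [12, 13] for constraint satisfaction problems with a randomly revealed part of the solution, where large degree plays the role of our block length. Our outer loop is a form of iterative support detection [14], and one of its steps is a square-root lasso [15].

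## 2 Block-sparse recovery with partially known signal support via paired descent

We write $\|\cdot\|$ for the Euclidean or operator norm, and put $L=\ln(em/K)$. For a set $I$ of blocks, $\Phi_I$ is the corresponding submatrix, and $h_I$ is $h$ with the other blocks set to zero. For an array $h$ of blocks or scalars, let $\|h\|_{(K)}=\max_{|J|\le K}\|h_J\|$.

Fix $0<\varepsilon\le1$. The following numbers depend only on $\varepsilon$:

$$\kappa=\frac{\varepsilon}{48},\quad n_1=\Big\lceil\frac{1000}{\varepsilon\kappa^2}\Big\rceil,\quad \delta=\frac{\varepsilon\kappa^2}{24n_1},\quad \tau=\frac{\kappa\sqrt\delta}{56},\quad \eta=\Big(\frac{\kappa^2\tau}{3}\Big)^6,$$

$$q=\Big\lceil\frac{256}{\kappa^2\eta^4}\Big\rceil,\quad r=2q,\quad n_2=\Big\lceil\frac{128\ln(1/\tau)}{\kappa^2\eta^4}\Big\rceil,\quad \Gamma=25(r+1).$$

Given a set $U$ of blocks, let $P_U$ be the projector onto the orthogonal complement of the range of $\Phi_U$, and put

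$$A=\tfrac13P_U\Phi,\qquad b=\tfrac13P_Uy.$$

Note that $A_i=0$ for $i\in U$. We first state the deterministic condition that the matrix has to meet.

**Definition 1:** The matrix $\Phi$ is *$(K,\varepsilon)$-regular* if the following two conditions hold.

(R1) $\|\Phi_I\|\le3$ whenever $|I|\le2K$. Also $\|\Phi h\|\ge3\kappa\|h\|$ whenever $h$ has at most $(1+\varepsilon/2)K$ non-zero blocks.

(R2) Let $|U|\le2K$, let $V,J\subset U^c$ have at most $K$ elements each, and put $B=\mathrm{Id}-A_VA_V^{\mathsf T}$. For all integers $0\le a\le r$ and all vectors $u_i,v_j$ in the unit ball of $\mathbb R^d$,

$$\sum_{j\in J}\ \sum_{i\in V\setminus\{j\}}\big(v_j^{\mathsf T}A_j^{\mathsf T}B^aA_iu_i\big)^2\le\Gamma^2(1+K/d), \tag{4}$$

$$\sum_{i\in V}\|A_j^{\mathsf T}B^aA_iu_i\|^2\le\Gamma^2\qquad(j\in V). \tag{5}$$

Condition (R1) alone bounds the left side of (4) by $K$. The improvement in (4) is what long blocks provide. Since $3Ah=\Phi(h+h')$ for some $h'$ supported on $U$, (R1) also gives

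$$\|A_I\|\le1\ \text{ if }|I|\le 2K,\qquad \|Ah_I\|\ge\kappa\|h_I\|\ \text{ if } I\subset U^c,\ |I\cup U|\le(1+\varepsilon/2)K. \tag{6}$$

We now describe the decoder. Its input is $\Phi,y,T,K,\varepsilon$. Put

$$Q=2rn_1n_2,\quad \theta=\frac{s}{2QK},\quad \mu=\theta^{c_1},\quad \lambda_t=\mu^{-6^t},\quad k=\lceil K/n_1\rceil,$$

where $c_1=c_1(\varepsilon)$ is large. Let $\mathrm{clip}_t$ be the projection of $\mathbb R^d$ onto the centred ball of radius $\lambda_t/\sqrt K$.

*Batches.* Draw a $K\times Q$ array of independent Bernoulli$(\theta)$ variables. If more than $s$ rows are non-zero, return $0$. Otherwise assign the non-zero rows to distinct elements of $T$, uniformly at random. Each column then defines a subset of $T$, called a batch.

Starting from $U=\emptyset$, the decoder runs $n_1$ phases. A phase consists of one convex step followed by at most $n_2$ rounds. The pair $A,b$ is recomputed whenever $U$ changes.

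*Convex step.* Find a minimiser of $k^{-1/2}\|v\|_{2,1}+(3/\kappa)\|b-Av\|$, and let $v$ consist of its $k$ largest blocks. Put $\rho=\|b-Av\|$. Add to $U$ every $i$ with $\|v[i]\|>\rho/\sqrt{\delta K}$.

*Round.* Take $r$ unused batches $T_0,\dots,T_{r-1}$ and compute

$$z_0=\frac b{\|b\|},\qquad z_{t+1}=z_t-\frac1\theta\sum_{i\in T_t}A_i\,\mathrm{clip}_t(A_i^{\mathsf T}z_t). \tag{7}$$

Compute a second run $z'_0,\dots,z'_r$ in the same way from $r$ further batches.

- If $\langle z_q,z_q'\rangle>2\eta^2$, the round is of the *first kind*. Add to $U$ every $j$ such that $\|A_j^{\mathsf T}z_t\|>\lambda_t/\sqrt K$ for some $t<q$.
- Otherwise it is of the *second kind*, and it ends the phase. Add to $U$ the $2r$ batches and every $j$ with
$$\sigma_j:=\langle A_j^{\mathsf T}z_r,\,A_j^{\mathsf T}z_r'\rangle>\eta^{1/3}/K.$$

*Output.* Stop early if $b=0$, or if an addition would make $|U|>(1+\varepsilon/2)K$, in which case the addition is not made. Return the least-squares solution $x^*$ supported on the final set $U$.

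The work consists of $O_\varepsilon(1)$ second-order cone programs, projections and matrix–vector products.

**Theorem 2:** There are constants $c_1,c,C_0$, depending only on $\varepsilon$, with the following property. Let $1\le s\le K\le m$ and $\Lambda=(2K/s)^c$. Suppose that $\Phi$ is $(K,\varepsilon)$-regular and

$$\min(K,d)\ge\Lambda^2\ln(em/K). \tag{8}$$

Fix any $x$, any $e$ and any set $S$ of $K$ blocks. Let $y=\Phi x+e$, and let $T$ be a uniformly random $s$-element subset of $S$. With probability at least $1-e^{-K/\Lambda}$ over $T$ and the decoder's coins,

$$\|x^*-x\|\le C_0\Big(\|e\|+\|x_{S^c}\|+\frac{\|x_{S^c}\|_{2,1}}{\sqrt K}\Big). \tag{9}$$

In particular, $x^*=x$ when $e=0$ and $x$ is supported on $S$.

The proof needs three lemmas. In them $x$ is supported on $S$, and the batches are independent sets, each containing every element of $S$ independently with probability $\theta$. Both reductions are justified in the proof of the theorem. A block outside $S$ is called *false*. We write $U^+$ for the enlarged set proposed by a step, and

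$$V=S\setminus U,\qquad R(U)=\|x_V\|,\qquad Z=(2/\theta)^r.$$

The constants are chosen in the following order. The letter $C$ denotes constants that depend on $\varepsilon$ but not on $c_1$ or $c$. Since $\theta\le1/2$, we can choose $c_1$ so that $Z^2\mu/\theta^2$ is as small as we wish in terms of $\varepsilon$. We choose $c$ last, so that by (8) the ratio $\min(K,d)/L$ exceeds any required fixed power of $1/\theta$.

An event is *likely* if it fails with probability at most $\exp(-\theta^{c_2}K)$, for some $c_2$ depending only on $\varepsilon$ and $c_1$. An intersection of $C$ likely events is likely.

**Lemma 3:** Let $|U\cup S|\le(1+\varepsilon/4)K$, and let $\Delta$ be the distance from $x_V$ to the block $k$-sparse vectors. The convex step adds at most $\varepsilon K/4$ blocks, and

$$R(U^+)\le\frac{2(\rho+\|e\|)}{\sqrt\delta}\le\frac{28(\Delta+\|e\|)}{\kappa\sqrt\delta}. \tag{10}$$

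If $\rho>\|e\|$, it adds at most $4\delta K/\kappa^2$ false blocks.

*Proof:* Put $K_1=\lfloor\varepsilon K/4\rfloor$. As $K$ is large, $k\le\kappa^2K_1/64$, which gives the first claim.

Let $h$ vanish on $U$. Sort its blocks by decreasing norm into groups $I_0,I_1,\dots$ of size $K_1$. Then $\sum_{l\ge1}\|h_{I_l}\|\le\|h\|_{2,1}/\sqrt{K_1}$, and (6) gives $\kappa\|h_{I_0}\|\le\|Ah\|+\sum_{l\ge1}\|h_{I_l}\|$. Hence

$$\|h\|\le\frac{\|Ah\|}\kappa+\frac{\|h\|_{2,1}}{4\sqrt k}. \tag{11}$$

Let $x^\circ$ be the best $k$-block approximation of $x_V$, and put $E=\Delta+\|e\|$, so that $\|b-Ax^\circ\|\le E$. Write the minimiser as $x^\circ+h$. It vanishes on $U$. Comparing its objective value with that of $x^\circ$ gives

$$\frac{\|h\|_{2,1}}{\sqrt k}+\frac3\kappa\|Ah\|\le2\|h\|+\frac{6E}\kappa.$$

By (11) the left side is at least $3\|h\|$, so $\|h\|\le6E/\kappa$. Therefore $\|v-x^\circ\|\le2\|h\|\le12E/\kappa$ and $\rho\le13E/\kappa$.

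By (6), $\|v-x_V\|\le(\rho+\|e\|)/\kappa$. The blocks of $v$ that are not added have joint norm at most $\rho/\sqrt\delta$. Since $\sqrt\delta\le\kappa$, (10) follows. Each added false block contributes more than $\rho^2/(\delta K)$ to $\|v-x_V\|^2$, which proves the last claim. □

To analyse a round, we condition on all earlier batches and compare (7) with the descent that an oracle knowing $S$ would run:

$$\bar z_0=z_0,\qquad \bar z_{t+1}=\bar z_t-A\bar u_t,\qquad \bar u_t[i]=\mathrm{clip}_t(A_i^{\mathsf T}\bar z_t)\quad(i\in V).$$

Let $\bar g_t[i]=A_i^{\mathsf T}\bar z_t-\bar u_t[i]$ be the part removed by clipping. Both $\bar u_t$ and $\bar g_t$ are set to zero outside $V$. Define $u_t$ and $g_t$ in the same way from $z_t$. From (6) and $\langle h,\mathrm{clip}_th\rangle\ge\|\mathrm{clip}_th\|^2$ we get

$$\|\bar z_{t+1}\|^2\le\|\bar z_t\|^2-\|\bar u_t\|^2,\qquad \|\bar u_t\|,\|\bar g_t\|\le\|\bar z_t\|\le1,\qquad\|z_t\|\le Z. \tag{12}$$

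Put $B=\mathrm{Id}-A_VA_V^{\mathsf T}$ and $B_j=\mathrm{Id}-A_{V\setminus\{j\}}A_{V\setminus\{j\}}^{\mathsf T}$. Both are contractions. Define

$$\omega[j]=A_j^{\mathsf T}\bar z_r+\sum_{t<r}A_j^{\mathsf T}B_j^{\,r-1-t}A_j\bar u_t[j].$$

**Lemma 4:** Let $W$ be the union of the $2r$ batches of a round. The following are likely:

$$\sum_{t<r}\|g_t-\bar g_t\|\le2^r\mu, \tag{13}$$

$$\big|\langle z_q,z'_q\rangle-\|\bar z_q\|^2\big|\le CZ\mu, \tag{14}$$

$$\sum_{j\in J}\big|\sigma_j-\|\omega[j]\|^2\big|\le CZ\mu\quad\text{for all }J\subset(U\cup W)^c\text{ with }|J|\le K. \tag{15}$$

*Proof:* For $i\in V$ put $\zeta_{t,i}=\theta^{-1}\mathbf 1_{i\in T_t}-1$. These variables are independent and centred, with variance at most $1/\theta$. Write $\zeta_tu_t$ for the vector with blocks $\zeta_{t,i}u_t[i]$. Note that $u_t$ is determined before $T_t$ is used.

We use the concentration inequality for convex Lipschitz functions of bounded independent variables [16, Theorem 6.10]. For a fixed seminorm $F\le\beta\|\cdot\|$ it gives

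$$\Pr\{F(\zeta_t)>\mathbb EF(\zeta_t)+\xi\}\le\exp\big(-\theta^2\xi^2/(2\beta^2)\big). \tag{16}$$

(i) We have $z_{t+1}=Bz_t+A(g_t-\zeta_tu_t)$ and $\bar z_{t+1}=B\bar z_t+A\bar g_t$. Thus

$$z_t-\bar z_t=\sum_{l<t}B^{t-1-l}A(g_l-\bar g_l-\zeta_lu_l). \tag{17}$$

Fix $l<t<r$, and put $\lambda=\lambda_{t-1}\ge1/\mu$, so that $\lambda_t=\lambda^6$. Let $H\subset V$ have at most $h_t=2Z^2K/\lambda_t^2$ elements. Condition on $u_l$ and consider

$$F(\zeta_l)=\|A_H^{\mathsf T}B^{t-1-l}A(\zeta_lu_l)\|.$$

We may take $\beta=\lambda/\sqrt K$. By (5),

$$\mathbb EF\le\Gamma\lambda\sqrt{\frac{h_t}{\theta K}}\le\frac{2\Gamma Z\mu^5}{\sqrt\theta}\le\frac\mu{2r}.$$

So $F>\mu/r$ has probability at most $\exp(-\theta^2\mu^2K/(8r^2\lambda^2))$. The logarithm of the number of sets $H$ is at most

$$h_t\ln(eK/h_t)\le2\sqrt{h_tK}\le\frac{3ZK}{\lambda^6}\le\frac{\theta^2\mu^2K}{16r^2\lambda^2}.$$

It is therefore likely that $F\le\mu/r$ for all such $l,t,H$.

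By (12), the union $H$ of the supports of $g_t$ and $\bar g_t$ has at most $h_t$ elements. The map $h\mapsto h-\mathrm{clip}_th$ is 1-Lipschitz, so (17) gives

$$\|g_t-\bar g_t\|\le\|A_H^{\mathsf T}(z_t-\bar z_t)\|\le\mu+\sum_{l<t}\|g_l-\bar g_l\|.$$

Since $g_0=\bar g_0$, induction proves (13). The same bound is likely for the second run.

(ii) Let $v$ be independent of the batches of the first run. Given $u_l$, the seminorm $|\langle v,B^aA(\zeta_lu_l)\rangle|$ has $\beta=\|v\|\lambda_l/\sqrt K$ and mean at most $\beta/\sqrt\theta$. By (16) it is likely to be at most $\mu\|v\|$. Then (13) and (17) give

$$|\langle v,z_q-\bar z_q\rangle|\le C\mu\|v\|.$$

Apply this with $v=z_q'$, and apply its counterpart for the second run with $v=\bar z_q$. Adding the two bounds proves (14).

(iii) For $a<r$ and $h$ supported on $V$, define

$$(\mathcal L_ah)[j]=A_j^{\mathsf T}B_j^a\sum_{i\in V\setminus\{j\}}A_ih[i].$$

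We have $B_j^a=B^a+\sum_{l<a}B_j^{a-1-l}(B_j-B)B^l$ and $B_j-B=\mathbf 1_{j\in V}A_jA_j^{\mathsf T}$. Hence there are $d\times d$ contractions $D_{j,a,l}$ with

$$A_j^{\mathsf T}B_j^a=\sum_{l\le a}D_{j,a,l}A_j^{\mathsf T}B^l. \tag{18}$$

Adding and subtracting the term $i=j$, and using (6), we obtain

$$\|\mathcal L_ah\|_{(K)}\le(r+1)\|h\|. \tag{19}$$

If $j\notin U\cup W$, block $j$ is never used in (7). The two recursions can then be written as

$$z_{t+1}=B_jz_t+\sum_{i\ne j}A_i(g_t-\zeta_tu_t)[i],\qquad \bar z_{t+1}=B_j\bar z_t+\sum_{i\neq j}A_i\bar g_t[i]-A_j\bar u_t[j].$$

Subtracting and iterating gives

$$A_j^{\mathsf T}z_r-\omega[j]=\sum_{t<r}\big(\mathcal L_{r-1-t}(g_t-\bar g_t)\big)[j]-\sum_{t<r}\big(\mathcal L_{r-1-t}(\zeta_tu_t)\big)[j]. \tag{20}$$

We estimate the right side over all $j\notin U$, so no conditioning on $W$ is involved. By (13) and (19), the first sum has $(K)$-norm at most $C\mu$.

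For the second sum, let $v_j$ be vectors in the unit ball that are independent of the batches of the first run. Condition on them and on $u_t$. Then

$$\big\langle v_j,(\mathcal L_{r-1-t}(\zeta_tu_t))[j]\big\rangle=(G\zeta_t)_j$$

for a fixed matrix $G$. By (18) and (4), any $K$ rows of $G$ have joint Frobenius norm at most

$$\phi=r\Gamma\lambda_t\sqrt{1/K+1/d}.$$

The $K$ longest rows thus contribute at most $\phi/\sqrt\theta$ to $\mathbb E\|G\zeta_t\|_{(K)}$. Every other row has norm at most $\phi/\sqrt K$. For such a row, Hoeffding's inequality gives $\Pr\{(G\zeta_t)_j^2>\xi\}\le2e^{-\xi/\xi_0}$, where $\xi_0=\phi^2/(2\theta^2K)$. The expected sum of the $K$ largest of these squares is at most

$$K\xi_0L+\sum_j\mathbb E\big((G\zeta_t)_j^2-\xi_0L\big)_+\le K\xi_0L+2m\xi_0e^{-L}\le\phi^2L/\theta^2.$$

Hence $\mathbb E\|G\zeta_t\|_{(K)}\le2\phi\sqrt L/\theta\le\mu/2$ by (8). By (19), inequality (16) applies with $\beta=(r+1)\lambda_t/\sqrt K$. So $\|G\zeta_t\|_{(K)}\le\mu$ is likely.

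Returning to (20), it is likely that

$$\Big(\sum_{j\in J}\langle v_j,A_j^{\mathsf T}z_r-\omega[j]\rangle^2\Big)^{1/2}\le C\mu \tag{21}$$

for all $J$ as in (15). Finally,

$$\sigma_j-\|\omega[j]\|^2=\langle A_j^{\mathsf T}z_r-\omega[j],\,A_j^{\mathsf T}z'_r\rangle+\langle\omega[j],\,A_j^{\mathsf T}z'_r-\omega[j]\rangle.$$

Use (21) with $v_j$ the direction of $A_j^{\mathsf T}z_r'$, and its counterpart for the second run with $v_j$ the direction of $\omega[j]$. Since $\|A^{\mathsf T}z'_r\|_{(K)}\le Z$ and $\|\omega\|_{(K)}\le r+1$, the Cauchy–Schwarz inequality gives (15). □

**Lemma 5:** Let $|U\cup S|\le(1+\varepsilon/4)K$ and $R(U)>8\|e\|/(\kappa\eta^2)$. Then $b\ne0$. If (13)–(15) hold, then:

(a) a round of the first kind adds at most $\mu K$ blocks, and $R(U^+)^2\le(1-\kappa^2\eta^4/64)R(U)^2$;

(b) a round of the second kind adds at most $\delta K$ false blocks, and $R(U^+)\le\tau R(U)$.

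*Proof:* By (6), $\|b\|\ge\kappa R(U)/2>0$. Put $w_0=x_V/\|b\|$ and $w_t=w_0-\sum_{l<t}\bar u_l$. Then $\bar z_t=Aw_t+f$, where $f=P_Ue/(3\|b\|)$ has norm at most $\eta^2/8$. By (6) and (12),

$$\|w_0\|\ge\tfrac12,\qquad \|w_t\|\le(\|\bar z_t\|+\|f\|)/\kappa\le2/\kappa. \tag{22}$$

By the choice of $c_1$, the right sides of (14) and (15) are at most $\eta^2$.

(a) We have $\|A^{\mathsf T}z_t\|_{(K)}\le Z<\lambda_t$. So at most $Z^2K/\lambda_t^2$ blocks exceed the threshold at time $t$, and the total is at most $qZ^2\mu^2K\le\mu K$.

By (14), $\|\bar z_q\|\ge\eta$. By (12), some $t<q$ has $\|\bar u_t\|\le q^{-1/2}\le\kappa\eta^2/16$. For this $t$, (13) and (22) give

$$\eta^2\le\|\bar z_t\|^2=\langle w_t,\bar u_t+\bar g_t\rangle+\langle f,\bar z_t\rangle\le\langle w_t,g_t\rangle+\tfrac38\eta^2.$$

Let $H$ be the support of $g_t$. All of $H$ is added to $U$. Since $\|g_t\|\le2$, we have $\|(w_t)_H\|\ge5\eta^2/16$. If $t\ge1$, the earlier steps were clipped at much lower levels, so

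$$\|(w_t-w_0)_H\|\le r\lambda_{t-1}\sqrt{|H|/K}\le rZ\lambda_{t-1}/\lambda_t\le\eta^2/16.$$

Thus $\|(w_0)_H\|\ge\eta^2/4\ge\kappa\eta^2\|w_0\|/8$, which proves (a).

(b) Now (14) and (12) give $\|\bar z_t\|\le2\eta$ for $t\ge q$. Let $\Pi_j$ project onto the orthogonal complement of the range of $A_{V\setminus\{j\}}$, and put $Y_j=A_j^{\mathsf T}\Pi_jA_j$. By (6), $\|B_j^a-\Pi_j\|\le(1-\kappa^2)^a$, and for $j\in V$ the eigenvalues of $Y_j$ lie in $[\kappa^2,1]$. We have

$$\omega[j]-Y_jw_0[j]=A_j^{\mathsf T}\bar z_r+\sum_{t<r}A_j^{\mathsf T}(B_j^{\,r-1-t}-\Pi_j)A_j\bar u_t[j]-Y_jw_r[j].$$

Split the sum at $t=q$ and use $(1-\kappa^2)^q\le\eta$. The $(K)$-norm of this array is then at most

$$2\eta+\frac{\eta+2\eta}{\kappa^2}+\frac{3\eta}\kappa\le\frac{4\eta}{\kappa^2}.$$

Together with (15) and (22), this gives

$$\sum_{j\in J}\big|\sigma_j-\|Y_jw_0[j]\|^2\big|\le\frac{33\eta}{\kappa^3}\le\eta^{2/3} \tag{23}$$

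for all $J$ as in (15).

False blocks lie outside $W$ and have $w_0[j]=0$. By (23), any set of at most $K$ added false blocks has at most $\eta^{1/3}K<K$ elements. So at most $\eta^{1/3}K\le\delta K$ false blocks are added.

Taking $J=V\setminus U^+$ in (23) gives $\kappa^4\|(w_0)_J\|^2\le\eta^{1/3}+\eta^{2/3}$. Hence $\|(w_0)_J\|\le3\kappa^{-2}\eta^{1/6}\|w_0\|=\tau\|w_0\|$. □

*Proof of Theorem 2:* (i) Sorting the blocks of $x_{S^c}$ into groups of size $K$ and using (R1) gives

$$\|\Phi x_{S^c}\|\le3\big(\|x_{S^c}\|+\|x_{S^c}\|_{2,1}/\sqrt K\big).$$

We may therefore absorb $\Phi x_{S^c}$ into $e$ and assume $x=x_S$.

To describe the batches, order $S$ uniformly at random and let $T$ be its first $s$ elements. Assign all $K$ rows of the Bernoulli array to $S$ in this order, with the non-zero rows first. Given the array, this assignment is a uniformly random bijection. The resulting array, indexed by $S$, thus has independent Bernoulli$(\theta)$ entries.

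Its columns are the decoder's batches unless more than $s$ rows are non-zero. The number of such rows is binomial with mean at most $s/2$. By the Chernoff bound, the exception has probability at most $e^{-s/6}$.

(ii) It is likely that (13)–(15) hold in every round, and we assume that they do. Call $U$ *good* if $R(U)\le8\|e\|/(\kappa\eta^2)$. Since $U$ only grows, it stays good once it is good. Suppose that it never becomes good.

We claim that each phase adds at most

$$(4\delta/\kappa^2+n_2\mu+\delta)K\le6\delta K/\kappa^2=\varepsilon K/(4n_1)$$

false blocks, so that $|U\cup S|\le(1+\varepsilon/4)K$ throughout. This follows by induction over the steps. By Lemma 3, a convex step respects the size limit and is carried out. It must have $\rho>\|e\|$, since otherwise (10) makes $U^+$ good. The bounds on false blocks in Lemmas 3 and 5 therefore apply, and the decoder never stops early.

A phase contains either a round of the second kind or $n_2$ rounds of the first kind. In both cases its rounds multiply $R$ by at most $\tau$. Let $\Delta$ be the quantity in Lemma 3 at the start of the phase. By (10), at the end of the phase

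$$R\le\tfrac12(\Delta+\|e\|).$$

Since $R>\|e\|$, this gives $R<\Delta$. By the definition of $\Delta$, the phase has added more than $k$ elements of $S$. The $n_1$ phases together add more than $K$ of them, a contradiction.

(iii) The final set $U$ is good and has at most $(1+\varepsilon/2)K$ elements. By (R1),

$$\|x^*-x\|\le R(U)+\frac{3R(U)+\|e\|}{3\kappa}\le C\|e\|.$$

The failure probability is at most $e^{-s/6}+\exp(-\theta^{c_2}K)$, which is at most $e^{-K/\Lambda}$ for large $c$. □

**Remark 6:** The constant $C_0$ and the bound on the number of steps do not depend on $s/K$, and the decoder does not need the noise level. The convex programs need not be solved exactly. If their objective values are attained to within $\xi$, the same proof gives (9) with $\|e\|+\xi$ in place of $\|e\|$.

## 3 Regularity of random Gaussian matrices

In this section $\Phi$ has independent $\mathcal N(0,1/M)$ entries. We need the following standard facts, from [17, Theorem II.13] and [16, Theorems 3.20 and 5.6].

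**Lemma 7:** Let $\xi>0$.

(a) The largest singular value of a fixed $M\times n$ submatrix of $\Phi$ exceeds $1+\sqrt{n/M}+\xi$ with probability at most $e^{-M\xi^2/2}$. If $n\le M$, the smallest is below $1-\sqrt{n/M}-\xi$ with at most the same probability.

(b) If $F$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\beta^2$ and $\Pr\{F>\mathbb EF+\xi\}\le e^{-\xi^2/(2\beta^2)}$.

**Theorem 8:** There is $C_1=C_1(\varepsilon)$ such that, if $d\ge C_1\ln(em/K)$ and $M\ge(1+\varepsilon)Kd$, then $\Phi$ is $(K,\varepsilon)$-regular with probability at least $1-e^{-\varepsilon^2M/1000}$. On this event the conclusion of Theorem 2 holds for all $x$, $e$ and $S$, and all $s$ satisfying (8).

*Proof:* (i) There are at most $e^{2KL}$ sets of at most $2K$ blocks. Also $\sqrt{(1+\varepsilon/2)/(1+\varepsilon)}\le1-\varepsilon/8$. Lemma 7(a) with $\xi=\varepsilon/16=3\kappa$ shows that (R1) fails with probability at most $2\exp(2KL-\varepsilon^2M/512)$.

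(ii) Fix $U,V,J,a$ as in (R2), put $I=V\cup J$, and condition on $\Phi_U$. Let $\tilde A$ be $A_I$ with all singular values above $1$ replaced by $1$. On the event (R1) we have $\tilde A=A_I$. Let $X$ be the matrix

$$\tilde A^{\mathsf T}\big(\mathrm{Id}-\tilde A_V\tilde A_V^{\mathsf T}\big)^a\tilde A$$

with its diagonal $d\times d$ blocks set to zero.

The map $A_I\mapsto\tilde A$ is the Frobenius projection onto a convex set, so it is 1-Lipschitz. All factors in the product are contractions, so $X$ is a $(2a+2)$-Lipschitz function of $\tilde A$ in the Frobenius norm. Thus $X$ is a $\gamma/\sqrt M$-Lipschitz function of the standard Gaussian matrix $\sqrt M\Phi_I$, where $\gamma=r+1$.

Changing the sign of one $\Phi_i$, $i\in I$, changes the sign of $\tilde A_i$ and fixes the other blocks of $\tilde A$. It therefore changes the sign of the $(j,i)$ block of $X$ for every $j\ne i$. Hence $\mathbb EX=0$.

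Let $D_1,D_2$ be fixed contractions with $n'$ and $n''$ columns. By Lemma 7(b), each entry of $D_1^{\mathsf T}XD_2$ has second moment at most $\gamma^2/M$. A second application gives

$$\Pr\big\{\|D_1^{\mathsf T}XD_2\|_F>\gamma\big(\sqrt{n'n''/M}+10\big)\big\}\le e^{-50M}. \tag{24}$$

Let $D_2$ have one column for each $i\in V$, equal to $u_i$ in block $i$ and zero elsewhere. Build $D_1$ in the same way from $(v_j)_{j\in J}$. On (R1), $\|D_1^{\mathsf T}XD_2\|_F^2$ is the left side of (4), and $n'n''/M\le K/d$.

The unit ball of the norm $\max_i\|u_i\|$ has a $1/4$-net with at most $9^{Kd}$ points, and the same holds for $(v_j)$. By bilinearity, the supremum of $\|D_1^{\mathsf T}XD_2\|_F$ is at most twice its maximum over the two nets. Outside an event of probability $81^{Kd}e^{-50M}$, this supremum is at most

$$2\gamma(\sqrt{K/d}+10)\le\Gamma\sqrt{1+K/d}.$$

For (5), let $D_1$ select the $d$ coordinates of block $j$. Then $n'n''/M\le1$, and the same argument bounds the terms $i\neq j$ by $(22\gamma)^2$ in total. The term $i=j$ is at most $1$.

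Summing over $U,V,J,a,j$, the probability that (R1) holds and (R2) fails is at most

$$(r+1)(K+1)e^{6KL}\,81^{Kd}e^{-50M}\le e^{-M}$$

for large $C_1$. Since $KL\le M/C_1$, combining this with (i) proves the theorem. □

Increasing $c$ only weakens Theorem 2, so we may assume that (8) implies $d\ge C_1L$. For exact recovery, condition (8) can then be traded for an additive term.

**Corollary 9:** There is an absolute constant $C'$ with the following property. Let $1\le s\le K\le m$ and $d\ge1$ be arbitrary, and let

$$M\ge(1+\varepsilon)Kd+C'\Lambda^2(K+d)\ln(em/K).$$

With probability at least $1-e^{-\varepsilon^2M/1000}$ over $\Phi$, one polynomial-time decoder recovers every $x$ supported on any $K$-element set $S$ from $\Phi x$ and a uniformly random $s$-element set $T\subset S$. For each $x$ and $S$ it succeeds with probability at least $1-e^{-K/\Lambda}$.

*Proof:* If (8) holds, apply Theorem 8. Otherwise $M\ge C'\max(Kd,KL)$. For large $C'$, Lemma 7(a) with $\xi=1/20$ shows that, with the stated probability, every $\Phi_I$ with $|I|\le2K$ has its singular values in $[0.9,1.1]$. The block restricted isometry constant of order $2K$ is then below $\sqrt2-1$. Under this condition (1) recovers every block $K$-sparse signal [2]. □

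**Remark 10:** Condition (8) can be written as $s\ge2K\,(L/\min(K,d))^{1/(2c)}$. So $s=o(K)$ known blocks suffice whenever $\min(K,d)/L\to\infty$. If $d\ge K$ and $m$ is polynomial in $K$, then $s=K^{1-c'}$ suffices for some $c'(\varepsilon)>0$ and all large $K$.

## 4 Lower bounds

We now show that the leading constant in (3) is optimal, that (2) cannot attain it, and that some known sets have to be excluded. The arguments are the usual dimension counts.

**Theorem 11:** Let $\Phi$ be any $M\times md$ matrix, and let $0\le s\le K\le m$.

(a) If $M<Kd$, then for every $K$-element set $S$, two different signals supported on $S$ have the same measurements.

(b) Suppose that $2K-s\le m$ and $M<(2K-s)d$. There are a $K$-element set $S$ and a signal $x$ supported on it such that, for every $s$-element set $T\subset S$, every $0\le p\le1$ and every $w\ge0$, the signal $x$ is not the unique solution of (2). For $p=0$ we use $0^0=0$.

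(c) Under the hypotheses of (b), no decoder recovers $x$ from $(\Phi x,T)$ with probability above $1/2$ for every $K$-element set $S$, every $x$ supported on $S$ and every $s$-element set $T\subset S$.

*Proof:* In (a), $\Phi_S$ has a non-trivial kernel.

For (b), fix $2K-s$ blocks and a non-zero $h\in\ker\Phi$ supported on them. Let $S$ index the $K$ largest of these blocks, and let $S'$ index the other $K-s$. The signals $x=h_S$ and $x'=-h_{S'}$ are different and have the same measurements. Since $|S\setminus T|=|S'|$,

$$\sum_{i\in S'}\|h[i]\|^p\le\sum_{i\in S\setminus T}\|h[i]\|^p.$$

So the objective of (2) at $x'$ is no larger than at $x$.

For (c), $x'$ is supported on the $K$-element set $T\cup S'$, which also contains $T$. The decoder receives the same input for $x$ and $x'$. □

**Remark 12:** In the range of Theorem 8, different block $K$-sparse signals can share their measurements. The random known set tells them apart, because its elements are samples of the true support. Program (2) uses $T$ only to lower the penalty on certain blocks, and so it loses this information.

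## 5 Conclusion

We have shown that, when $K$ and $d$ are large compared with $\ln(em/K)$, an arbitrarily small random fraction of the support brings the number of Gaussian measurements needed to recover every signal down to $(1+\varepsilon)Kd$. The decoder runs in polynomial time and is stable under noise and approximate sparsity. Mixed $\ell_2/\ell_p$ minimisation with the same information needs $(2K-s)d$ measurements when $m\ge2K-s$.

The proof assumes equal block lengths and a known set without errors. Its constants are far too large for practical dimensions, and no numerical performance is claimed. We leave open how few known blocks an efficient decoder needs, and whether the known set may contain wrong positions.
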